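# Convergence Rates and Efficiency for the Cumulative Baseline Hazard in Shape-restricted Single-index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-index hazards model with an unknown monotone link, the maximum likelihood estimator of the cumulative baseline hazard is known to have $L_2$ error $O_p(n^{-1/3})$, and its limit distribution has been left open. We study this estimator for an arbitrary covariate distribution and a possibly nonsmooth link. We assume that the true relative risk is bounded away from zero and infinity, that the conditional probability of complete follow-up is bounded away from zero, and that there are $p\le n^\gamma$ covariates, $\gamma<1$. If the censoring distribution is free of the covariates, or is a Lipschitz function of the relative risk, the uniform error is $O_p(n^{-1/2}+p\log n/n)$. The estimator is then asymptotically linear and efficient when $p\log n=o(n^{1/2})$, and this dimension condition cannot be weakened. Under general covariate-dependent censoring, the error is of exact order $n^{-1/3}$ along a sequence of discrete designs with $p=2$. A reweighted Breslow estimator, which uses known bounds on the relative risk but no censoring model, restores the rate $n^{-1/2}+p\log n/n$ in this general setting.

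**Keywords** *Breslow estimator; covariate balancing; isotonic regression; semiparametric efficiency*

## 1 Introduction

Single-index hazards models keep the one-dimensional risk score of the Cox model while letting the data determine how the score acts on the hazard. For a failure time $T$ and covariates $X\in\mathbb R^p$, the shape-restricted version specifies the conditional cumulative hazard as

$$\Lambda(t\mid x)=\Lambda(t)/r(x^\top\beta),\qquad 0\le t\le\tau, \tag{1}$$

where $r$ is an unknown non-decreasing function, $\|\beta\|=1$ and $\Lambda(\tau)=1$. The function $\Lambda$ describes how risk accumulates over time and enters every predicted survival curve.

Qin et al. (2023) proposed the semiparametric maximum likelihood estimator for Model (1). For fixed $p$, their Theorem 2 gives

$$\|\widehat\beta-\beta_0\|+\|\widehat r-r_0\|+\|\widehat\Lambda-\Lambda_0\|=O_p(n^{-1/3}),$$

with $L_2$ norms for the two functions. Their conditions include known bounds on $r$, bounded convex covariate support, upper and lower bounds on the density of every index, and an assumed curvature inequality for the expected partial likelihood. They left the asymptotic distribution open. The difficulty is that $\widehat r$ is a step function with $\widehat\beta$ inside its argument, as in monotone single-index regression (Balabdaoui et al., 2019).

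Related results use smoothing or concern other models. For a smooth effect of one covariate, Chen et al. (2010) showed that a Breslow-type estimator based on local linear smoothing is efficient. In shape-restricted partially linear additive Cox models, Lang et al. (2024) proved efficiency for the linear coefficient. Their uniform rate for the Breslow-type estimator is $n^{-1/3}$ when a monotone component is present. We know of no root-$n$ result for $\widehat\Lambda$ in Model (1).

In this paper, we show that the behavior of $\widehat\Lambda$ depends on the censoring mechanism. Throughout, the true relative risk is bounded above and below, complete follow-up has conditional probability bounded away from zero, and $p\le n^\gamma$ with $\gamma<1$. Nothing is assumed about the law of $X$, and $r_0$ may have jumps and flat parts. When censoring is independent of $X$, we improve the rate to $n^{-1/2}$ in the supremum norm and obtain the efficient Gaussian limit, provided $p\log n=o(n^{1/2})$. Neither known bounds on $r$ nor identifiability of $\beta_0$ is required. Worst-case examples show that the dimension condition is sharp, and that $n^{-1/3}$ cannot be improved uniformly over covariate-dependent censoring. For that setting we construct a modified estimator with the faster rate.

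Several tools come from earlier work. Counting the orderings induced by an index is standard (see Balabdaoui et al., 2019). Isotonic fits satisfy score equations in directions that are functions of the fit itself; Huang (2002) used this for partly linear models, and van der Laan et al. (2024) used it for debiasing by calibration. The weights in Section 4 adapt the minimax balancing of Hirshberg and Wager (2021), which Pham et al. (2023) applied to survival data.

## 2 Maximum Likelihood Estimation of the Baseline Hazard

Write $g(x)=1/r(x^\top\beta)$ for the relative risk, and mark true values with the subscript $0$. The function $\Lambda_0$ is continuous. The censoring time $C\le\tau$ is independent of $T$ given $X$. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Let $P_n$ denote the sample mean, $\|f\|_n^2=P_nf^2$, and

$$N(t)=\Delta I(Y\le t),\qquad R(t)=I(Y\ge t),\qquad M(t)=N(t)-\int_0^tR\,g_0(X)\,d\Lambda_0 .$$

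We often write $g$ for $g(X)$. Integrals without limits are over $[0,\tau]$.

The Appendix lists the conditions. In brief, (A1) says that $c_0\le g_0\le 1/c_0$, (A2) that $\Pr(C=\tau\mid X)\ge c_0$, and (A3) that $p\le n^\gamma$. The law of the data may change with $n$.

For an interval $J$, let $\mathcal G(J)$ consist of the functions $f(x^\top\beta)$ with $\|\beta\|=1$ and $f:\mathbb R\to J$ non-increasing. The log-likelihood is

$$\ell_n(g,\Lambda)=P_n\big[\Delta\log g+\Delta\log\Lambda\{Y\}-g\Lambda(Y)\big],$$

where $\Lambda\{t\}$ is the jump at $t$. It is maximized over $g\in\mathcal G(J)$ and step functions $\Lambda$ that jump at the observed failure times and satisfy $\Lambda(\tau)=1$. Since the supremum need not be attained, $(\widehat g,\widehat\Lambda)$ denotes any pair within $n^{-2}$ of it. We treat two versions.

* In the *bounded version*, $J\subset(0,\infty)$ is a fixed compact interval containing $[c_0,1/c_0]$ in its interior. This corresponds to condition (C3) of Qin et al. (2023).
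* In the *unrestricted version*, $J=(0,\infty)$ and $\widehat\Lambda$ is the Breslow estimator $\int_0^t dP_nN(u)/P_n\{\widehat gR(u)\}$. The scale of $\widehat g$ is fixed by $\widehat\Lambda(\tau)=1$.

Define

$$\kappa_n=\frac{p\log n}{n},\qquad \epsilon_n^2=n^{-2/3}+\kappa_n .$$

The first result needs no design or curvature condition.

**Theorem 1.** *Under (A1)–(A3), there are a constant $K$ and a compact interval $J_0\subset(0,\infty)$ such that, for either version and with probability tending to one,*

$$\|\widehat\Lambda-\Lambda_0\|_\infty\le K\epsilon_n,\qquad \|\bar g-g_0\|_n\le K\epsilon_n .$$

*Here $\bar g$ is $\widehat g$ truncated to $J_0$, and it differs from $\widehat g$ at no more than $Kp\log n$ observations.*

For the main result we add condition (A4): $\Pr(C\ge t\mid X)=G(t,g_0(X))$, with $G$ Lipschitz in its second argument. Given (A2), this holds whenever $C$ is independent of $X$. Put

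$$k(t,w)=wG(t,w)e^{-w\Lambda_0(t)},\qquad q(w)=\int k(t,w)\,d\Lambda_0(t),\qquad \omega(t,w)=\frac{k(t,w)}{q(w)}.$$

For a bounded function $a$ of time, define

$$b_a(w)=\int a(u)\,\omega(u,w)\,d\Lambda_0(u),\qquad \mathcal Ia(t)=E\big[k(t,g_0)\{a(t)-b_a(g_0)\}\big].$$

Let $a_t$ solve the first equation below, and define $\psi_t$ by the second:

$$\mathcal Ia_t(u)=I(u\le t)-\Lambda_0(t),\qquad \psi_t=\int\{a_t(u)-b_{a_t}(g_0)\}\,dM(u). \tag{2}$$

**Theorem 2.** *Under (A1)–(A4), equation (2) has a bounded solution $a_t$, unique up to an additive constant. For either version of the estimator,*

$$\sup_{t\le\tau}\big|\widehat\Lambda(t)-\Lambda_0(t)-P_n\psi_t\big|=O_p\Big(n^{-2/3}+\frac{p\log n}{n}\Big),\qquad \sup_{t\le\tau}|P_n\psi_t|=O_p(n^{-1/2}).$$

*The function $\psi_t$ is the efficient influence function for $\Lambda_0(t)$, whether or not $\beta_0$ is known. If $p\log n=o(n^{1/2})$ and the law of $(T,C,g_0(X))$ does not depend on $n$, then $\sqrt n(\widehat\Lambda-\Lambda_0)$ converges weakly in $\ell^\infty[0,\tau]$ to a centered Gaussian process with covariance*

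$$E\psi_s\psi_t=\int a_s(u)\{I(u\le t)-\Lambda_0(t)\}\,d\Lambda_0(u).$$

Under (A4), the least favorable direction for the relative risk is a Lipschitz function of $g_0$ itself. Perturbing $\widehat g$ by a small Lipschitz function of its own values preserves both monotonicity and the index. The estimator therefore nearly solves the efficient score equation, and the proof never needs to analyze $\widehat\beta$.

## 3 Lower Bounds

The next theorem shows that the term $p\log n/n$ is necessary and that (A4) cannot be dropped. Both examples have $\tau=1$, $\Lambda_0(t)=t$, and discrete covariates whose law depends on $n$.

**Theorem 3.** *The following hold for either version of the estimator, with constants $c>0$.*

*(a) Suppose that $p\le n^\gamma$ and $\liminf p\log n/\sqrt n>0$. There are laws satisfying (A1)–(A4), with no censoring before $\tau$, such that*

$$\Pr\Big\{\sup_{t\le 1}|\widehat\Lambda(t)-\Lambda_0(t)-P_n\psi_t|\ge c\,\frac{p\log n}{n}\Big\}\to1 .$$

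*(b) Let $p=2$. There are laws satisfying (A1)–(A3), in which censoring depends only on one binary covariate, such that*

$$\Pr\Big[\Big\{\int_0^1(\widehat\Lambda-\Lambda_0)^2dt\Big\}^{1/2}\ge c\,n^{-1/3}\Big]\to1 .$$

Thus the remainder in Theorem 2 is $o_p(n^{-1/2})$ for every sequence of laws satisfying (A1)–(A4) if and only if $p\log n=o(n^{1/2})$. By Theorem 1 and part (b), the worst-case rate under (A1)–(A3) with $p=2$ is exactly $n^{-1/3}$.

## 4 A Balanced Breslow-type Estimator

The slow rate in Theorem 3(b) is a defect of maximum likelihood. It can be removed by reweighting each risk set to resemble the whole sample. For $\xi\in\mathbb R^n$, define the seminorm

$$W(\xi)=\sup_{g,g'\in\mathcal G([0,1])}\frac{|P_n\xi(g-g')|}{\epsilon_n+\|g-g'\|_n}.$$

Let $\delta_n^2=n^{-3/5}+\kappa_n$, and let $h(t)$ be the unique minimizer of

$$\|h\|_n^2+\delta_n^{-2}W(h-1)^2 \tag{3}$$

over $h\in[0,\infty)^n$ with $h_i=0$ whenever $Y_i<t$. With $\widehat g$ from the bounded version, set

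$$\check\Lambda^*(t)=\int_0^t\frac{P_n\{h(u)\,dN(u)\}}{P_n\{h(u)\widehat g\}},\qquad \check\Lambda(t)=\frac{\check\Lambda^*(t)}{\check\Lambda^*(\tau)}.$$

Write $\pi(t,X)=\Pr(Y\ge t\mid X)$.

**Theorem 4.** *Under (A1)–(A3),*

$$\|\check\Lambda-\Lambda_0\|_\infty=O_p(n^{-1/2}+p\log n/n).$$

*If $p$ and the law of the data are fixed, then $\sqrt n(\check\Lambda-\Lambda_0)$ converges weakly to $\mathbb B\{v(t)\}-\Lambda_0(t)\mathbb B\{v(\tau)\}$, where $\mathbb B$ is standard Brownian motion and*

$$v(t)=(Eg_0)^{-2}\int_0^tE\{g_0/\pi(u,X)\}\,d\Lambda_0(u).$$

The censoring distribution may depend on $X$ in any measurable way compatible with (A2), and it is not modeled.

## 5 Remarks

This paper sharpens the baseline hazard component of Theorem 2 of Qin et al. (2023). It makes no new claim about $\widehat\beta$. Condition (A2) is a conditional form of their positivity condition, and is stronger than theirs when censoring depends on $X$.

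Theorem 3 concerns worst cases. It does not determine the rate of $\widehat\Lambda$ for a fixed smooth design when (A4) fails. We do not claim that $\check\Lambda$ is efficient. All results concern global optimizers, up to the stated tolerance, and we do not address their computation.

## Appendix

### Regularity Conditions

Fix $c_0\in(0,1/2]$ and $\gamma\in(0,1)$.

(A1) $g_0\in\mathcal G([c_0,1/c_0])$.

(A2) $\Pr(C=\tau\mid X)\ge c_0$ almost surely.

(A3) $1\le p\le n^\gamma$.

(A4) $\Pr(C\ge t\mid X)=G(t,g_0(X))$, where $G:[0,\tau]\times[c_0,1/c_0]\to[c_0,1]$ is non-increasing in its first argument and $c_0^{-1}$-Lipschitz in its second.

Unless stated otherwise, $K$, $c$ and the constants in $\lesssim$ are positive, depend only on $c_0$, $\gamma$ and $J$, and may change between occurrences. We write "whp" for "with probability tending to one", and put $D=\widehat\Lambda-\Lambda_0$. Failure times have no ties almost surely. Counting process martingales and Lenglart's inequality are used as in Andersen et al. (1993, Chapter II).

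Let $\|a\|_{BV}$ be the supremum norm of $a$ plus its total variation. For a finite signed measure with distribution function $F$, integration by parts gives

$$\sup_y\Big|\int_0^ya\,dF\Big|\lesssim\|a\|_{BV}\|F\|_\infty. \tag{4}$$

### Proof of Theorem 1

We begin with a maximal inequality that holds for every design.

**Lemma 1.** *Let $J_1\subset[0,\infty)$ be a fixed compact interval. Conditionally on the covariates, let $\xi_1,\dots,\xi_n$ be independent and centered with $E\exp(\xi_i^2/\sigma^2)\le2$, and let $F_1,\dots,F_n$ be nonrandom 1-Lipschitz functions on $J_1$. Put*

$$W=\sup_{g,g'\in\mathcal G(J_1)}\frac{\big|n^{-1}\sum_i\xi_i\{F_i(g(X_i))-F_i(g'(X_i))\}\big|}{\epsilon_n+\|g-g'\|_n}.$$

*Then $EW^2\lesssim\sigma^2\epsilon_n^2$, and $W\lesssim\sigma\epsilon_n$ whp, with constants depending only on $J_1$.*

*Proof.* Condition on the covariates. By Sauer's lemma, the array $I\{(X_i-X_j)^\top\beta>0\}$ takes at most $(n^2+1)^p$ values. Each $g$ is therefore monotone along one of that many orderings of the sample. Monotone functions with values in $J_1$ have $\eta$-entropy at most $K/\eta$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence the vectors $\{F_i(g(X_i))-F_i(g'(X_i))\}_{i\le n}$ have $\eta$-entropy at most $K(1/\eta+p\log n)$ in $\|\cdot\|_n$.

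By the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), with probability at least $1-2e^{-y^2}$ the supremum of the numerator over $\|g-g'\|_n\le\delta$ is at most

$$K\sigma n^{-1/2}\{\delta^{1/2}+\delta(p\log n)^{1/2}+\delta y\}.$$

For $\delta\ge\epsilon_n$ and $y^2=x^2+\log n$, this is at most $K\sigma\delta(\epsilon_n+xn^{-1/2})$. A union bound over the $O(\log n)$ radii $\delta=2^j\epsilon_n$ gives

$$\Pr\{W>K\sigma(\epsilon_n+xn^{-1/2})\}\le Kn^{-1/2}e^{-x^2},\qquad x\ge0.$$

Both claims follow. ∎

The next lemma controls the extreme values of the unrestricted estimator.

**Lemma 2.** *There is a compact interval $J_0\subset(0,\infty)$, containing $[c_0,1/c_0]$ in its interior, for which the truncation $\bar g$ of $\widehat g$ to $J_0$ has the following properties whp. First,*

$$P_nI(\widehat g\ne\bar g)+P_n|\widehat g-\bar g|\widehat\Lambda(Y)\lesssim\kappa_n. \tag{5}$$

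*Second, there is a step function $\bar\Lambda$, with the same jump times as $\widehat\Lambda$, such that*

$$\|\bar\Lambda-\widehat\Lambda\|_{TV}\lesssim\kappa_n,\qquad \ell_n(\bar g,\bar\Lambda)\ge\ell_n(\widehat g,\widehat\Lambda)-K\kappa_n. \tag{6}$$

*Proof.* In the bounded version take $J_0=J$ and $\bar\Lambda=\widehat\Lambda$. Consider the unrestricted version.

Let $U=\Delta\log\{1/\Lambda_0(Y)\}$. Then $\Pr(U>x\mid X)\le e^{-x}/c_0$, so $E(e^{U/2}\mid X)\le K$. Given $X$, both $\Delta$ and $R(\tau)$ are Bernoulli variables with success probability at least $c$. Half-spaces cut out at most $(n+1)^{p+1}$ subsets of the sample. The exponential Markov inequality and a union bound show that whp, for all half-spaces $H$,

$$\min\{P_nI_H\Delta,\ P_nI_HR(\tau)\}\ge c_1P_nI_H-K\kappa_n,\qquad P_nI_HU\le K(P_nI_H+\kappa_n), \tag{7}$$

where $c_1>0$ is a constant. By integrating over level sets, the first inequality extends from $I_H$ to any $[0,1]$-valued monotone function of $\widehat g$. Set $B=\max(4/c_1,1/c_0)$ and $J_0=[1/(2B),2B]$.

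Let $f=(1-B/\widehat g)_+$. Then $\widehat g(1-f/2)$ is an increasing function of $\widehat g$, so it is feasible. Since $\log(1-f/2)\ge-f$, near-maximality gives

$$\tfrac12P_nf\widehat g\widehat\Lambda(Y)\le P_nf+n^{-2}.$$

The left side is at least $(B/2)P_nfR(\tau)\ge2P_nf-K\kappa_n$. Hence both $P_nf$ and $P_nf\widehat g\widehat\Lambda(Y)$ are $\lesssim\kappa_n$. On the half-space $H=\{\widehat g>2B\}$ we have $f>1/2$, so

$$P_nI_H\{1+\widehat g\widehat\Lambda(Y)\}\lesssim\kappa_n. \tag{8}$$

Next let $f=(1-B\widehat g)_+$. The function $\widehat g(1+f)$ is also feasible, and $\log(1+f)\ge f/2$. Thus $\frac12P_n\Delta f\le P_nf/B+n^{-2}$, and (7) gives $P_nf\lesssim\kappa_n$. Since $f>1/2$ where $\widehat g<1/(2B)$, this proves (5).

Put $\bar\Lambda=\widehat\Lambda+P_n(I_HN)$, so that $\|\bar\Lambda-\widehat\Lambda\|_{TV}\lesssim\kappa_n$. At failures outside $H$ we have $\bar g\bar\Lambda\{Y\}\ge\widehat g\widehat\Lambda\{Y\}$, and at failures in $H$ we have $\bar g\bar\Lambda\{Y\}\ge1/n$. Using (5), the inequality $\log(\widehat g\widehat\Lambda(Y))\le\widehat g\widehat\Lambda(Y)$ and (8), we obtain

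$$\ell_n(\widehat g,\widehat\Lambda)-\ell_n(\bar g,\bar\Lambda)\le P_n\Big[I_H\Delta\log\frac{n\widehat\Lambda\{Y\}}{\widehat\Lambda(Y)}\Big]+K\kappa_n. \tag{9}$$

By the Breslow formula, (5) and (7), $n\widehat\Lambda\{t\}\le 1/P_n\{\widehat gR(\tau)\}\lesssim1$. The same formula gives

$$P_nN(t)=P_n\widehat g\widehat\Lambda(Y\wedge t)\le2B\widehat\Lambda(t)+K\kappa_n.$$

Since $EN(t)\ge c\Lambda_0(t)$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that whp $P_nN(t)\ge c\Lambda_0(t)-(\log n/n)^{1/2}$ for all $t$. With $\nu=(1-\gamma)/3$, it follows that $\widehat\Lambda(t)\ge c\Lambda_0(t)$ whenever $\Lambda_0(t)\ge n^{-\nu}$.

At a failure with $\Lambda_0(Y)\ge n^{-\nu}$, the logarithm in (9) is therefore at most $K+U$. At any other failure it is at most $\log n\le U/\nu$. Now (7) and (8) prove (6). ∎

We turn to the theorem. Let $S_n(t)=P_n\{g_0R(t)\}$ and $\widetilde\Lambda(t)=\int_0^tdP_nN/S_n$. Whp $S_n(\tau)\ge c$, and on this event

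$$\widetilde\Lambda(t)-\Lambda_0(t)=\int_0^tI(S_n\ge c)S_n^{-1}\,dP_nM. \tag{10}$$

Doob's inequality gives $\|\widetilde\Lambda-\Lambda_0\|_\infty=O_p(n^{-1/2})=o_p(\epsilon_n)$. The pair $(\widetilde\Lambda(\tau)g_0,\widetilde\Lambda/\widetilde\Lambda(\tau))$ is feasible whp and has the same likelihood as $(g_0,\widetilde\Lambda)$. By (6),

$$\ell_n(\bar g,\bar\Lambda)-\ell_n(g_0,\widetilde\Lambda)\ge-K\kappa_n .$$

Put $\phi=\log(\bar g/g_0)$, $\lambda=\log(d\bar\Lambda/d\widetilde\Lambda)$ and $d=\|\bar g-g_0\|_n$. Because $P_n\int\lambda\,(dN-Rg_0\,d\widetilde\Lambda)=0$, the left side of the last display equals

$$P_n\phi\{\Delta-g_0\widetilde\Lambda(Y)\}-P_n\int(e^{\phi+\lambda}-1-\phi-\lambda)Rg_0\,d\widetilde\Lambda.$$

Here $\Delta-g_0\widetilde\Lambda(Y)=M(\tau)-g_0(\widetilde\Lambda-\Lambda_0)(Y)$. By Lemma 1, the first term is $\lesssim\epsilon_n(\epsilon_n+d)$ whp. In the second term, use $e^x-1-x\ge(e^{x/2}-1)^2$ and $R(t)\ge R(\tau)$. This yields

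$$Q:=P_nR(\tau)\sum_t\Big[\big(\bar g\,\bar\Lambda\{t\}\big)^{1/2}-\big(g_0\widetilde\Lambda\{t\}\big)^{1/2}\Big]^2\lesssim\epsilon_n(\epsilon_n+d).$$

By the reverse triangle inequality, the sum is at least $[\{\bar g\bar\Lambda(\tau)\}^{1/2}-\{g_0\widetilde\Lambda(\tau)\}^{1/2}]^2$. Both total masses are within $K\epsilon_n$ of one, so

$$P_nR(\tau)(\bar g-g_0)^2\lesssim Q+\epsilon_n^2.$$

Apply Lemma 1 with $\xi=R(\tau)-\pi(\tau,X)$ and $F_i(w)$ proportional to $\{w-g_0(X_i)\}^2$. It shows that the left side is at least $cd^2-K\epsilon_n(\epsilon_n+d)$. Hence $d\lesssim\epsilon_n$ and $Q\lesssim\epsilon_n^2$.

The triangle inequality now gives

$$S_n(\tau)\sum_t\big(\bar\Lambda\{t\}^{1/2}-\widetilde\Lambda\{t\}^{1/2}\big)^2\lesssim Q+d^2\lesssim\epsilon_n^2.$$

By the Cauchy–Schwarz inequality and (6), whp the variation of $\widehat\Lambda-\widetilde\Lambda$ on every interval $\mathcal T$ satisfies

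$$|\widehat\Lambda-\widetilde\Lambda|(\mathcal T)\lesssim\epsilon_n\widetilde\Lambda(\mathcal T)^{1/2}+\epsilon_n^2. \tag{11}$$

Taking $\mathcal T=[0,\tau]$ completes the proof. ∎

### Proof of Theorem 2

Let $\widehat M(t)=N(t)-\int_0^tR\bar g\,d\widehat\Lambda$.

**Lemma 3.** *Under (A1)–(A3), whp, uniformly over $|a|\le1$ and 1-Lipschitz $b$ with $|b|\le1$,*

$$\Big|P_n\int a\,d\widehat M\Big|+\big|P_nb(\bar g)\widehat M(\tau)\big|\lesssim\epsilon_n^2.$$

*If $\max_i|\widehat g(X_i)-g_0(X_i)|\to0$ in probability, the bound improves to $K/n$.*

*Proof.* Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to one near $[c_0,1/c_0]$ and supported in the interior of $J_0$. For $\theta=\pm1/n$ and large $n$, the map $w\mapsto w\{1+\theta\chi(w)b(w)\}$ is increasing and preserves $J$. Applying it to $\widehat g$ changes $\ell_n$ by

$$\theta P_n(\chi b)(\bar g)\widehat M(\tau)+O(\theta^2).$$

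This change is at most $n^{-2}$, so $|P_n(\chi b)(\bar g)\widehat M(\tau)|\lesssim1/n$. Removing $\chi$ costs at most $KP_n\{1-\chi(\bar g)\}\lesssim\|\bar g-g_0\|_n^2\lesssim\epsilon_n^2$.

If $\int a\,d\widehat\Lambda=0$, the feasible perturbation $(1+\theta a)\,d\widehat\Lambda$ similarly gives $|P_n\int a\,(dN-R\widehat g\,d\widehat\Lambda)|\lesssim1/n$. Replacing $\widehat g$ by $\bar g$ costs at most $K\kappa_n$ by (5). Constant $a$ is covered by the case $b=1$.

Under the additional assumption, $\chi(\widehat g(X_i))=1$ for all $i$ whp, and both extra costs vanish. ∎

*Step 1: solving (2).* Put $\bar k(t)=Ek(t,g_0)$ and $\Gamma(t,u)=E\{k(t,g_0)k(u,g_0)/q(g_0)\}$. Both are bounded above and below by constants and are monotone in $t$. The Markov kernel

$$\Pi(t,du)=\Gamma(t,u)\,d\Lambda_0(u)/\bar k(t)$$

satisfies $\Pi(t,\cdot)\ge c\Lambda_0$. Since $\Gamma$ is symmetric, $\bar k\,d\Lambda_0$ is invariant for $\Pi$. Also $\mathcal Ia=\bar k(a-\Pi a)$.

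The function $f_t=I(\cdot\le t)-\Lambda_0(t)$ has $\Lambda_0$-integral zero, so $f_t/\bar k$ is centered under the invariant law. The lower bound on $\Pi$ implies that $\Pi$ contracts oscillations by the factor $1-c$. Thus $a_t=\sum_{j\ge0}\Pi^j(f_t/\bar k)$ converges uniformly and solves (2), and bounded solutions differ by constants. The identity

$$a_t=\Big\{f_t+\int\Gamma(\cdot,u)a_t(u)\,d\Lambda_0(u)\Big\}\Big/\bar k$$

shows that $\sup_t\|a_t\|_{BV}\lesssim1$.

*Step 2: the expansion.* Extend $\omega(u,w)$ to $w\in J_0$ by its values at the endpoints of $[c_0,1/c_0]$. It is bounded and Lipschitz in $w$, uniformly in $u$. All estimates in this step are uniform over $\|a\|_{BV}\le1$. Lemma 3 gives

$$O_p(\epsilon_n^2)=P_n\int\{a-b_a(\bar g)\}\,d\widehat M=\Theta_1-\Theta_2-\Theta_3,$$

where

$$\Theta_1=P_n\int\{a-b_a(\bar g)\}\,dM,\qquad \Theta_2=P_n(\bar g-g_0)\int\{a-b_a(\bar g)\}R\,d\Lambda_0,$$

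$$\Theta_3=P_n\bar g\int\{a-b_a(\bar g)\}R\,dD.$$

Replacing $\bar g$ by $g_0$ in $\Theta_1$ changes it by at most

$$\int\big|P_n\{\omega(u,\bar g)-\omega(u,g_0)\}M(\tau)\big|\,d\Lambda_0(u)\le(\epsilon_n+\|\bar g-g_0\|_n)\int W_u\,d\Lambda_0(u).$$

Here $W_u$ is the supremum in Lemma 1 with $F_i=\omega(u,\cdot)$, so $EW_u\lesssim\epsilon_n$. By Fubini's theorem and Theorem 1, the change is $O_p(\epsilon_n^2)$.

Replacing $b_a(\bar g)$ by $b_a(g_0)$ in $\Theta_2$ costs at most $K\|\bar g-g_0\|_n^2$. What remains is

$$\int a(u)\,P_n\big[(\bar g-g_0)\{R(u)-\omega(u,g_0)\Lambda_0(Y)\}\big]\,d\Lambda_0(u).$$

By (A4), $E\{R(u)\mid X\}=k(u,g_0)/g_0$ and $E\{\Lambda_0(Y)\mid X\}=q(g_0)/g_0$. The expression in braces is therefore centered given $X$. Lemma 1 and Fubini's theorem give $\Theta_2=O_p(\epsilon_n^2)$.

Replacing $\bar g$ by $g_0$ in $\Theta_3$ costs at most $K\|\bar g-g_0\|_n\|D\|_\infty=O_p(\epsilon_n^2)$ by (4). For bounded $b$, put $\Xi_b(t)=(P_n-P)\{b(g_0)g_0R(t)\}$. What remains of $\Theta_3$ is

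$$\int\mathcal Ia\,dD+\int a\,\Xi_1\,dD-\int a(u)\Big\{\int\Xi_{\omega(u,\cdot)}\,dD\Big\}d\Lambda_0(u). \tag{12}$$

The process $\Xi_b$ is predictable. The maximal inequality for VC classes gives $E\|\Xi_b\|_\infty^2\lesssim\|b\|_\infty^2/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Split $D=(\widehat\Lambda-\widetilde\Lambda)+(\widetilde\Lambda-\Lambda_0)$. Apply (11) to the first part, and (10) with Doob's inequality to the second. On an event $\Omega_n$ that has probability tending to one and does not depend on $b$, we obtain

$$E\Big[I_{\Omega_n}\sup_t\Big|\int_0^t\Xi_b\,dD\Big|\Big]\lesssim\|b\|_\infty(n^{-1/2}\epsilon_n+n^{-1}). \tag{13}$$

By (4) and Fubini's theorem, the last two terms of (12) are $O_p(\epsilon_n^2)$. Consequently,

$$\int\mathcal Ia\,dD=P_n\int\{a-b_a(g_0)\}\,dM+O_p(\epsilon_n^2).$$

Take $a=a_t$. Since $D(\tau)=0$, the left side equals $D(t)$, which proves the expansion. Moreover,

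$$P_n\psi_t=\int a_t\,dP_nM-\int a_t(u)P_n\{\omega(u,g_0)M(\tau)\}\,d\Lambda_0(u).$$

This is $O_p(n^{-1/2})$ uniformly in $t$, by (4), Doob's inequality and Fubini's theorem.

*Step 3: weak convergence and efficiency.* We have

$$\psi_t=\Delta a_t(Y)-g_0\int_0^Ya_t\,d\Lambda_0-b_{a_t}(g_0)M(\tau).$$

Each term is a fixed bounded variable times a function of one real variable, and these functions have uniformly bounded $BV$ norms. Thus $\{\psi_t\}$ is a Donsker class of functions of $(Y,\Delta,g_0(X))$, which gives the weak convergence.

Since $\int\{a_t(u)-b_{a_t}(w)\}k(u,w)\,d\Lambda_0(u)=0$, square-integrable functions $\alpha$ and $f$ satisfy

$$E\Big[\psi_t\int\{\alpha(u)+f(X)\}\,dM(u)\Big]=\int\alpha\,\mathcal Ia_t\,d\Lambda_0=\int\alpha(u)\{I(u\le t)-\Lambda_0(t)\}\,d\Lambda_0(u).$$

Taking $\alpha=a_s$ and $f=-b_{a_s}(g_0)$ gives the covariance formula. In general, the right side is the derivative of the normalized $\Lambda(t)$ along a submodel with hazard score $\int(\alpha+f)\,dM$. Scores for the covariate and censoring distributions are orthogonal to $\psi_t$. Hence $\psi_t$ is an influence function for $\Lambda_0(t)$.

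Finally, consider the hazards $g_0\exp[\theta\{a_t(u)-b_{a_t}(g_0)\}]\,d\Lambda_0(u)$. For small $|\theta|$, the map $w\mapsto w\exp\{-\theta b_{a_t}(w)\}$ is increasing on $[c_0,1/c_0]$. After normalization, these hazards therefore belong to Model (1) with the same $\beta_0$, and their score is $\psi_t$. An influence function that is itself a score is the efficient one (van der Vaart, 1998, Section 25.3). ∎

### Proof of Theorem 3

In both examples we verify that $\max_i|\widehat g(X_i)-g_0(X_i)|\to0$ in probability. For a fixed function $a$ of bounded variation, put $A(y)=\int_0^ya(t)\,dt$. Lemma 3 then gives

$$P_n(\widehat g-g_0)A(Y)=P_n\int a\,dM-P_n\widehat g\int_0^Ya\,dD+O_p(1/n). \tag{14}$$

We choose $A$ so that overfitting makes the left side large.

*Part (a).* Let $m=\lceil n^{(1+\gamma)/2}\rceil$, let $Z$ be uniform on $\{1/m,\dots,1\}$, and set

$$X=(Z,Z^2,\dots,Z^p)^\top,\qquad g_0\equiv1,\qquad C\equiv1.$$

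This is the moment curve construction of neighborly polytopes (Gale, 1963). Here $\epsilon_n^2\asymp\kappa_n$, and Theorem 2 gives $\|D\|_\infty=O_p(\kappa_n)$.

Call the observations sharing a value of $Z$ a cell. Whp every cell has between $n/(2m)$ and $2n/m$ observations. By Hoeffding's inequality and Theorem 1, the cell means of $\Delta$ and of $\widehat\Lambda(Y)$ converge uniformly to $1-e^{-1}$. Each cell's contribution to $\ell_n(\cdot,\widehat\Lambda)$ is therefore concave in the fitted value, with maximizer tending uniformly to one.

For small fixed $\delta$, truncating $\widehat g$ to $[1-\delta,1+\delta]$ is feasible and whp decreases no contribution. It increases $\ell_n$ by at least a constant multiple of $1/m$ if some fitted value lies outside $[1-2\delta,1+2\delta]$. Hence $\max_i|\widehat g(X_i)-1|\to0$ in probability.

We use Cramér's theorem: for a standardized sum $S$ of $j$ bounded i.i.d. variables, $\Pr(S>x)\sim1-\Phi(x)$ uniformly for $0\le x=o(j^{1/6})$ (Petrov, 1975, Chapter VIII). For small $c$ and conditionally on the cell counts, it shows that each cell satisfies

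$$\sum_{i\text{ in the cell}}M_i(1)\ge c(n\log n/m)^{1/2}$$

with probability at least $n^{-(1-\gamma)/4}$, independently across cells. Since $mn^{-(1-\gamma)/4}/p\to\infty$, whp there is a set $\mathcal S$ of $l=\lfloor p/2\rfloor$ such values of $Z$.

The polynomial $\prod_{z\in\mathcal S}(Z-z)^2$ is an affine function of $X$ and attains its minimum exactly on $\mathcal S$. Thus $1+\theta I(Z\in\mathcal S)$ is feasible for small $\theta>0$. Its gain in $\ell_n(\cdot,\widehat\Lambda)$ over the constant $1$ is at least

$$c\,\theta l\Big(\frac{\log n}{nm}\Big)^{1/2}-(\theta^2+\theta\|D\|_\infty)\frac{2l}{m}.$$

With $\theta$ a small constant multiple of $(m\log n/n)^{1/2}$, this is at least $c\kappa_n$ whp. The gain of $\widehat g$ is at least as large, up to $n^{-2}$. Since $\log\widehat g\le\widehat g-1$, that gain is at most $P_n(\widehat g-1)M(1)+\|\widehat g-1\|_n\|D\|_\infty$. Therefore, whp,

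$$P_n(\widehat g-1)M(1)\ge c\kappa_n. \tag{15}$$

Now $M(1)$ equals $1-Y$ when $Y<1$ and $-1$ when $Y=1$. Let $A_0$ equal $1-y$ on $[\eta,1-\eta]$, with $A_0(0)=0$ and $A_0(1)=-1$, and interpolate linearly elsewhere. Set

$$A(y)=A_0(y)-y\,EA_0(Y)/EY.$$

The variable $\xi=A(Y)-M(1)$ is centered, independent of $X$ and uniformly bounded, and it tends to zero almost surely as $\eta\to0$. For any $\sigma>0$, a small enough $\eta$ thus gives $E\exp(\xi^2/\sigma^2)\le2$. Lemma 1 and Theorem 1 then give $|P_n(\widehat g-1)\xi|\le K\sigma\kappa_n$ whp. Fixing $\sigma$ small, we conclude from (15) that $P_n(\widehat g-1)A(Y)\ge c\kappa_n$ whp.

Let $a=A'$, so that $\int a(t)e^{-t}dt=EA(Y)=0$. By (4) and (13),

$$P_n\widehat g\int_0^Ya\,dD=\int a(t)e^{-t}\,dD(t)+o_p(\kappa_n).$$

In this model, (2) is solved by $a_t(u)=e^u\{I(u\le t)-t\}$, and $b_{a_t}(1)=0$. It follows that $\int a(t)e^{-t}\,d(P_n\psi_t)=P_n\int a\,dM$. Equation (14) becomes

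$$P_n(\widehat g-1)A(Y)=-\int a(t)e^{-t}\,d\{D(t)-P_n\psi_t\}+o_p(\kappa_n).$$

Since $a$ is fixed, (4) proves part (a).

*Part (b).* Let $m=\lfloor\mu n^{1/3}\rfloor$ and $X=(Z,V)^\top$, where $Z$ is uniform on $\{1/m,\dots,1\}$ and $V$ is an independent uniform sign. Let $g_0=2-Z$. Given $X$, let $C=1/2$ with probability $\rho I(V=1)$, and let $C=1$ otherwise. The constants $\mu$ and $\rho\le1/2$ are chosen below, in that order. Here $\epsilon_n\sim n^{-1/3}$.

Each value of $X$ is shared by $\{1+o_p(1)\}n/(2m)$ observations, uniformly. By (5), $\widehat g=\bar g$ whp. Theorem 1 gives $\|\widehat g-g_0\|_n\le K_1\epsilon_n$ whp, with $K_1$ free of $\mu$ and $\rho$. In particular, $\max_i|\widehat g(X_i)-g_0(X_i)|\lesssim\epsilon_nm^{1/2}\to0$.

Write $\widehat g=g_1(Z)+Ve(Z)$. Whp $\|g_1-g_0\|_n+\|e\|_n\le3K_1\epsilon_n$. Because $\widehat g$ is a monotone function of an index, $g_1$ is monotone and *$e$ has the same sign at all grid points*.

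Choose $\mu$ so small that these bounds force $|g_1-g_0|\le1/(4m)$ at all but $m/100$ grid points. Then $g_1$ is non-increasing, and at all but $3m/100+2$ grid points both adjacent gaps of $g_1$ are at least $1/(2m)$. From now on constants may depend on $\mu$, but not on $\rho$ until it is fixed.

Let $\zeta(z)$ be the mean of $V_iM_i(1)$ over $\{i:Z_i=z\}$. Given the $Z_i$, these means are independent. Each averages about $n/m$ bounded centered variables with variance at least $c$. By the Berry–Esseen theorem and Chebyshev's inequality, whp $\zeta(z)\ge c\epsilon_n$ at $m/4$ or more grid points. Eighth-moment bounds and Chebyshev's inequality also give $P_n\zeta^4\lesssim\epsilon_n^4$ whp. There is thus a set $\mathcal S$ of at least $m/5$ grid points at which $\zeta\ge c\epsilon_n$ and both adjacent gaps are at least $1/(2m)$.

Work on the event $\|D\|_\infty\le\rho\epsilon_n$, since otherwise the supremum norm is already of the required order. We have

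$$\Delta/g_1-\widehat\Lambda(Y)=\{M(1)+(g_0-g_1)Y\}/g_1-D(Y).$$

Whp the mean of $V_iY_i$ over $\{i:Z_i=z\}$ is at most $2\rho$ in absolute value, for every $z$. For any function $f$ of $Z$ with $\|f\|_n\lesssim\epsilon_n$, expanding the logarithm gives

$$\ell_n(g_1+Vf,\widehat\Lambda)-\ell_n(g_1,\widehat\Lambda)=P_n(f\zeta/g_1)-\varrho(f)+O(\rho\epsilon_n^2), \tag{16}$$

where $0\le\varrho(f)\lesssim\|f\|_n^2$.

Take $f=\theta I(Z\in\mathcal S)$, with $\theta\le1/(4m)$ a small constant multiple of $\epsilon_n$. By the gap condition, $g_1+Vf$ is a non-increasing function of $Z-V/(4m)$, so it is feasible. For this $f$, (16) is at least $(c-K\rho)\epsilon_n^2$. By near-maximality, the same lower bound holds for $f=e$, up to $n^{-2}$. Fixing $\rho$ small, we get $P_n|e\zeta|\ge c\epsilon_n^2$.

Hölder's inequality gives

$$P_n|e\zeta|\le(P_n|e|)^{1/2}\|e\|_n^{1/2}(P_n\zeta^4)^{1/4},$$

so $P_n|e|\ge c\epsilon_n$. Since $e$ has constant sign and $P_nV(g_1-g_0)=o_p(\epsilon_n)$, it follows that

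$$|P_n(\widehat g-g_0)V|\ge c_2\epsilon_n \tag{17}$$

for a constant $c_2>0$.

It remains to choose $a$. Put $\alpha_1(w)=\int_0^{1/2}a(t)e^{-tw}dt$ and $\alpha_2(w)=\int_{1/2}^1a(t)e^{-tw}dt$. Then

$$E\{A(Y)\mid X\}=\alpha_1(g_0)+\{1-\rho(1+V)/2\}\,\alpha_2(g_0),$$

which would equal $V$ if $\alpha_1\equiv2/\rho-1$ and $\alpha_2\equiv-2/\rho$. As $a$ ranges over smooth functions on either half-interval, the corresponding transforms are dense in $C[1,2]$. Indeed, a signed measure annihilating them has a Laplace transform that vanishes on an interval, and so it is zero. We can therefore fix $a$, of bounded variation and free of $n$, such that

$$|E\{A(Y)\mid X\}-V|\le c_2/(2K_1).$$

By Lemma 1, $P_n(\widehat g-g_0)[A(Y)-E\{A(Y)\mid X\}]=O_p(\epsilon_n^2)$. Hence (17) gives $|P_n(\widehat g-g_0)A(Y)|\ge c_2\epsilon_n/3$. By (14) and (4), $\|D\|_\infty\ge c\epsilon_n$ whp.

Finally, (10) and (11) imply that, uniformly in $s$ and $t$,

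$$|D(t)-D(s)|\le K\epsilon_n|t-s|^{1/2}+o_p(\epsilon_n).$$

Thus whp $|D|\ge c\epsilon_n$ on an interval of fixed length, which proves the $L_2$ bound. ∎

### Proof of Theorem 4

The weights $h(t)$ depend only on the covariates and the risk set at $t$, so they are predictable. Compare them with $h_i^0(t)=R_i(t)/\pi(t,X_i)$, which are bounded and feasible for (3).

Given the covariates, $h^0(t)-1$ is a centered, left-continuous vector martingale in its own filtration. Since $W$ is a seminorm, Doob's inequality and Lemma 1 give

$$E\sup_tW\{h^0(t)-1\}^2\le4EW\{h^0(\tau)-1\}^2\lesssim\epsilon_n^2. \tag{18}$$

Because $\epsilon_n\le\delta_n$, the definition of $h$ implies

$$\sup_t\|h(t)\|_n=O_p(1),\qquad \sup_tW\{h(t)-1\}=O_p(\delta_n).$$

After division by a constant, $g_0$ and $\widehat g$ belong to $\mathcal G([0,1])$, as does the zero function. By Theorem 1, uniformly in $t$,

$$P_nh(t)g_0=P_ng_0+O_p(\delta_n),\qquad P_nh(t)(\widehat g-g_0)=P_n(\widehat g-g_0)+O_p(\delta_n^2).$$

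Consequently,

$$\frac{P_nh(t)\widehat g}{P_nh(t)g_0}=\frac{P_n\widehat g}{P_ng_0}+O_p(\delta_n^2).$$

The leading ratio is free of $t$ and cancels on normalization. With $\Lambda^\circ(t)=\int_0^tP_n(h\,dN)/P_n(hg_0)$, we obtain

$$\|\check\Lambda-\Lambda^\circ/\Lambda^\circ(\tau)\|_\infty=O_p(\delta_n^2).$$

Whp the denominator $P_n(hg_0)$ is at least $c_0/2$ for all $t$, and then

$$\Lambda^\circ(t)-\Lambda_0(t)=\int_0^t\frac{P_n(h\,dM)}{P_n(hg_0)}. \tag{19}$$

With the indicator of this lower bound inserted in the integrand, (19) is a local martingale whose predictable variation is $\lesssim n^{-1}\sup_t\|h(t)\|_n^2$. Lenglart's inequality gives $\|\Lambda^\circ-\Lambda_0\|_\infty=O_p(n^{-1/2})$. Since $\delta_n^2\le n^{-1/2}+\kappa_n$, the rate follows.

Now fix $p$ and the law of the data, so that $\epsilon_n/\delta_n\to0$ and $\delta_n^2=o(n^{-1/2})$. For each $t$, (3) and (18) give $\|h\|_n^2\le\|h^0\|_n^2+o_p(1)$. Both weight vectors vanish outside the risk set. Therefore

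$$\|h-h^0\|_n^2\le-2P_n\{(h-h^0)/\pi(t,X)\}+o_p(1). \tag{20}$$

For every half-space $H$, $P_n(h-h^0)I_H=O_p(\delta_n)$. Linear combinations of half-space indicators are dense in $L_2$ of the law of $X$, because a finite signed measure that vanishes on all half-spaces is zero by the Cramér–Wold theorem. Approximating $1/\pi(t,\cdot)$ by such a combination and using $\|h-h^0\|_n=O_p(1)$ shows that the right side of (20) is $o_p(1)$.

Since $\sup_t\|h-h^0\|_n=O_p(1)$, dominated convergence gives $\int\|h-h^0\|_n^2\,d\Lambda_0=o_p(1)$. Applying Lenglart's inequality to (19) once more, we have, uniformly in $t$,

$$\Lambda^\circ(t)-\Lambda_0(t)=\frac1{Eg_0}\,P_n\int_0^t\frac{dM(u)}{\pi(u,X)}+o_p(n^{-1/2}).$$

Multiplied by $\sqrt n$, the leading term is a martingale with jumps $O(n^{-1/2})$, and its predictable variation converges to $v(t)$. By the martingale central limit theorem it converges weakly to $\mathbb B\{v(t)\}$. Normalizing by $\Lambda^\circ(\tau)$ gives the stated limit. ∎
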